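\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}

\title{Re-Sampling the Gaussian Sample Covariance Matrix along Arbitrary Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\begin{center}\textbf{Abstract}\end{center}
\noindent
Let $S$ be the sample covariance matrix of a standard Gaussian $(p\times n)$ data matrix, $2\le p\le n$, and replace the entries in a fixed set $K$ by independent copies. We determine how much the shape of $K$ can matter, simultaneously for all square-integrable functions of the eigenvalues. Among sets of $mn$ entries, $m$ full rows leave the largest correlation $\rho$, and no set leaves less than $\rho^2$, both up to $\cO(m^{-1/6})$. If $K$ has small density and no row or column holds a substantial share of it, then on scale-invariant statistics, including eigenprojections, re-sampling acts approximately as the Ornstein--Uhlenbeck flow at an explicit time. For arbitrary $K$, the size of $K$ determines the mean square change of every statistic up to a factor $13$. For the largest eigenvalue and its eigenvector, with $p$ proportional to $n$, the explicit time remains valid for standardized iid entries with all moments finite. The proofs show that the graphs in the Hermite expansion of any spectral statistic behave like unions of rings.
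\end{abstract}

\section{Introduction}\label{SecIntro}
Let $X$ be a $(p\times n)$ matrix with independent standard normal entries, where $2\le p\le n$, and let $S=\frac1nXX^T$ be its sample covariance matrix. A \emph{pattern} is a non-empty set $K\subset[p]\times[n]$ of cells. Given an independent copy $X'$ of $X$, let $X^K$ agree with $X'$ on $K$ and with $X$ elsewhere, and let $S^K$ be the sample covariance matrix of $X^K$.

Deitmar \cite[Theorem 4]{Dei} expands the covariance of $\tr S^{l_1}$ and $\tr (S^K)^{l_2}$ when $K$ consists of full rows. Rows are only one way of choosing that many entries. Would another choice disturb the spectrum more or less, and by how much?

A \emph{scalar statistic} is a measurable real function with $f(USU^T)=f(S)$ for all orthogonal $U$, that is, a function of the eigenvalues. A \emph{matrix statistic} takes values in $\R^{p\times p}$ and satisfies $f(USU^T)=Uf(S)U^T$. Eigenprojections and shrinkage estimators are examples. The word \emph{statistic} covers both kinds. We use the Frobenius inner product for matrices, always assume $0<\Var f:=\E|f(S)-\E f(S)|^2<\infty$, and write
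\[
\rho_K(f):=\frac{\Cov[f(S),f(S^K)]}{\Var f}.
\]
Outside Appendix \ref{SecEdge}, the letter $C$ and the symbol $\cO$ stand for absolute constants.

\subsection{Main results}
Full rows are asymptotically the gentlest pattern for every function of the spectrum, and no pattern is more than twice as effective.

\begin{theorem}\label{ThmRows}
Let $1\le m\le p$, let $L=[m]\times[n]$, and let $K$ be any pattern with $|K|=mn$. Every scalar statistic satisfies
\[
\rho_L(f)^2-Cm^{-1/6}\le\rho_K(f)\le\rho_L(f)+Cm^{-1/6}.
\]
\end{theorem}
\noindent This is proved in Section \ref{SecThm1}.

\medskip
The position of a pattern between these extremes can be read off its row counts $r_i$ and column counts $c_j$. Define
\[
\eps:=\frac{|K|}{pn},\qquad
\eps_\bullet:=\frac1p\sum_i\Big(\frac{r_i}{n}\Big)^2,\qquad
\eps_\circ:=\frac1n\sum_j\Big(\frac{c_j}{p}\Big)^2,\qquad
\delta:=\frac{\sum_ir_i^2+\sum_jc_j^2}{|K|^2},
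\]
and the \emph{effective time}
\[
\tau:=\eps-\frac{\eps_\bullet+\eps_\circ}{2}.
\]
It ranges from $\frac12\eps(1-\eps)$, for full rows or full columns, to $\eps(1-\eps)$, for patterns with constant $r_i$ and constant $c_j$. The number $\delta$ is small precisely when no row or column holds a substantial share of $K$. This is automatic for $|K|\gg n$.

Let $S_t$ be the sample covariance matrix of $e^{-t}X+\sqrt{1-e^{-2t}}\,X'$. Call $f$ \emph{scale-invariant} if $f(cS)=f(S)$ for all $c>0$.

\begin{theorem}\label{ThmTime}
For every pattern and all scale-invariant statistics $f,g$ of the same kind,
\[
\big|\Cov[f(S),g(S^K)]-\Cov[f(S),g(S_\tau)]\big|\le C(\eps+\delta)^{1/3}\sqrt{\Var f\,\Var g}.
\]
\end{theorem}
\noindent This is proved in Section \ref{ProofThm2}.

\medskip
One may take for $f$ and $g$ the indicators of arbitrary events concerning the spectrum of $S/\tr S$. Hence the same time $\tau$ governs the soft edge, single gaps in the bulk and the condition number, at every ratio $p/n$. Up to constants, no condition on the pattern is needed.

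\begin{theorem}\label{ThmSize}
For every statistic and all patterns with $|K|\le|K'|$,
\begin{align}
\E|f(S)-f(S^K)|^2&\le13\,\E|f(S)-f(S^{K'})|^2,\label{EqSize1}\\
\rho_{K'}(f)&\le\rho_K(f)+C\big(|K|/|K'|\big)^{1/9}.\label{EqSize2}
\end{align}
\end{theorem}
\noindent This is proved in Section \ref{ProofThm3}.

\medskip
So if a sequence of statistics is stable under one sequence of patterns, it is stable under all patterns of at most that size. If one sequence of patterns decorrelates it, so do all much larger ones.

These three theorems are proved for Gaussian entries only, and their exponents are not optimized. Theorem \ref{ThmEdge} in Appendix \ref{SecEdge} extends the effective time to other entry distributions for the largest eigenvalue and its eigenvector.

\subsection{Related works}
In Deitmar's expansion \cite{Dei} the leading graphs are rings with trees attached. Re-sampling rows multiplies the contribution of a ring by the probability that its black vertices avoid those rows. That result allows general entries with enough moments, but fixes the exponents $l_1,l_2$ and the shape of $K$. Our starting point is to read it as a statement about rings avoiding a pattern. Polynomial statistics of overlapping submatrices were studied by Dumitriu and Paquette \cite{DP}.

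For uniformly random patterns, Bordenave, Lugosi and Zhivotovskiy \cite{BLZ} found that the top eigenvector of a Wigner matrix decorrelates after about $n^{5/3}$ entries are re-sampled. Wang \cite{Wang} proved the analogue for sample covariance matrices. Both build on ideas of Chatterjee \cite{Cha}. Zhu and Kunisky \cite{ZK} treat further eigenvectors and the re-sampling of random blocks from a fixed partition. They also ask whether the sensitivity of Wigner eigenvectors persists for arbitrary fixed patterns. These works concern the order of the threshold for particular statistics. In the Gaussian covariance model, Theorem \ref{ThmSize} shows that the pattern does not affect this order for any statistic. Theorems \ref{ThmRows} and \ref{ThmTime} show that it does affect the constant, and how.

That deleting rows and columns can act like the passage of time is known at the edge of Wigner matrices from Sodin \cite{Sod}; see also Bao et al.\ \cite{Bao}. We are not aware of an earlier effective time for general patterns, or of an extremal property of rows.

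The random graph used below is the Gaussian form of the spectral sample from the theory of noise sensitivity \cite{BKS,GPS}. Garban, Pete and Schramm \cite{GPS} use it for deterministic re-sampling sets in percolation. Our Poisson approximation combines the coupling method \cite{BHJ} with the standard device of counting ends of runs \cite{AGG}.

\subsection{Overview of the method}
Products of Hermite polynomials in the entries of $X$ are indexed by bipartite multigraphs $\alpha$ between rows and columns. Every covariance is therefore a weighted sum over graphs,
\[
\Cov[f(S),g(S^K)]=\sum_{\alpha\ne0}\langle\hat f(\alpha),\hat g(\alpha)\rangle\,w_K(\alpha),
\]
where $w_K(\alpha)$ is the probability that a randomly relabeled copy of $\alpha$ avoids $K$.

The coefficients $\hat f(\alpha)$ are unknown, but symmetry constrains them. For a scalar statistic, sign changes force all degrees to be even. Rotations by $45$ degrees show that, among graphs with $k$ edges, the sum of $d(d-2)$ over the row degrees $d$ is on average at most $3k^2/p$. For $k\ll\sqrt p$ a typical graph is thus a disjoint union of rings. For larger $k$ the rings touch, but a pattern with small $\delta$ rarely detects this.

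Now walk along a ring. Each edge falls into $K$ with probability $\eps$. Two consecutive edges do so with probability about $\eps_\bullet$ or $\eps_\circ$, according to the color of their common vertex. Runs of edges in $K$ therefore end at rate $\tau$ per edge. Their number is nearly Poisson, so $w_K(\alpha)\approx e^{-\tau k}$, which is the multiplier of the Ornstein--Uhlenbeck flow. Full rows lose a factor two because they always hit edges in pairs. Double edges are an exception to this count, and scale invariance makes them rare.

\subsection*{Contents}
\begin{itemize}\itemsep0pt
\item[\ref{SecIntro}] Introduction\dotfill\pageref{SecIntro}
\item[\ref{SecNotation}] Notation and first lemmas\dotfill\pageref{SecNotation}
\item[\ref{SecDegrees}] Degrees of the random graph\dotfill\pageref{SecDegrees}
\item[\ref{SecWeights}] Computing weights\dotfill\pageref{SecWeights}
\item[\ref{SecThm1}] Proving Theorem \ref{ThmRows}\dotfill\pageref{SecThm1}
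\item[\ref{SecThm23}] Proving Theorems \ref{ThmTime} and \ref{ThmSize}\dotfill\pageref{SecThm23}
\item[\ref{SecEdge}] Appendix (Non-Gaussian entries)\dotfill\pageref{SecEdge}
\item[\ref{SecTech}] Appendix (A technical lemma on large graphs)\dotfill\pageref{SecTech}
\end{itemize}

\section{Notation and first lemmas}\label{SecNotation}

\subsection{Lemma (Parameters of a pattern)}\label{LemPar}
Every pattern satisfies
\[
\eps^2\le\eps_\bullet,\eps_\circ\le\eps,\qquad
\tfrac12\eps(1-\eps)\le\tau\le\eps(1-\eps),\qquad
\max\Big(\frac1p+\frac1n,\frac1{|K|}\Big)\le\delta\le\frac{2n}{|K|}.
\]
\begin{proof}
Put the uniform measure on the cells. The functions $r_i/n-\eps$ and $c_j/p-\eps$ are the projections of $\mathbf 1_K-\eps$ onto two orthogonal subspaces. Their squared norms $\eps_\bullet-\eps^2$ and $\eps_\circ-\eps^2$ are therefore non-negative, with sum at most $\eps-\eps^2$. This gives the first two claims. The last follows from Cauchy--Schwarz, $r_i\le r_i^2\le nr_i$ and $c_j^2\le nc_j$.
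\end{proof}

\subsection{Definition (Graphs and their weight)}\label{DefGraph}
We regard the rows as $p$ \emph{black} vertices and the columns as $n$ further \emph{white} vertices. A \emph{graph} is an array $\alpha\in\N_0^{p\times n}$, where the cell $e=(i,j)$ carries $\alpha_e$ parallel edges. Write $\alpha(A)=\sum_{e\in A}\alpha_e$, let $|\alpha|$ be the total number of edges, and let $d_u$ be the degree of the vertex $u$. Define
\begin{align*}
k_1&:=\#\{e:\alpha_e\text{ odd}\},& k_2&:=\#\{e:\alpha_e\text{ even and positive}\},\\
D_\bullet&:=\sum_{u\text{ black}}d_u(d_u-2)_+,& D_\circ&:=\sum_{u\text{ white}}d_u(d_u-2)_+.
\end{align*}
A \emph{ring} of length $2t$ is a cycle through $t$ vertices of each color. For $t=1$ this means a double edge. A \emph{relabeling} is a color-preserving permutation of the vertices. The \emph{weight} $w_K(\alpha)$ is the probability that a uniform relabeling sends no edge of $\alpha$ into $K$.

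\subsection{Definition (Random graph of a statistic)}\label{DefSample}
From now on statistics are centered, have variance one, and are viewed as functions of $X$. Let $h_\alpha(X)=\prod_e\mathrm{He}_{\alpha_e}(X_e)/\sqrt{\alpha_e!}$ be the orthonormal Hermite basis and write $f=\sum_\alpha\hat f(\alpha)h_\alpha$. Put $\nu_k=\sum_{|\alpha|=k}|\hat f(\alpha)|^2$, so that $\nu_0=0$ and $\sum_k\nu_k=1$. If $\nu_k>0$, let $\P_k$ choose a graph with $k$ edges with probability $|\hat f(\alpha)|^2/\nu_k$, and let $\E_k$ be the corresponding mean.

We also use the Bargmann transform
\[
F(z):=\E f(X+z)=\sum_\alpha\hat f(\alpha)\frac{z^\alpha}{\sqrt{\alpha!}},\qquad z\in\R^{p\times n},
\]
and its homogeneous parts $F_k$. Polynomials carry the inner product in which the monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal, so $\|F_k\|^2=\nu_k$. Orthogonal substitutions are isometries, and $\partial_e=\partial/\partial z_e$ is adjoint to multiplication by $z_e$. In particular,
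\begin{equation}\label{EqCCR}
\langle z_eP,z_{e'}Q\rangle=\mathbf 1_{e=e'}\langle P,Q\rangle+\langle\partial_{e'}P,\partial_eQ\rangle.
\end{equation}
Operators act entrywise on matrix-valued polynomials. For $P=F_k/\sqrt{\nu_k}$ we have
\begin{equation}\label{EqNumber}
\|\partial_eP\|^2=\E_k\alpha_e,\qquad\|\partial_e\partial_{e'}P\|^2=\E_k\big[\alpha_e(\alpha_{e'}-\mathbf 1_{e=e'})\big].
\end{equation}

\subsection{Lemma (Symmetries)}\label{LemSym}
\begin{itemize}
\item[a)] For a linear operator $A$ on polynomials, $\langle F_k,AF_k\rangle$ and $\|AF_k\|$ are unchanged when $A$ is conjugated by a substitution $z\mapsto UzV$ with orthogonal $U,V$.
\item[b)] If $\hat f(\alpha)\ne0$, then $\alpha$ has no vertex of odd degree, or exactly two, both black. The second case occurs only for matrix statistics.
\item[c)] The law $\P_k$ is invariant under relabeling, so $\E_kw_K=\P_k(\alpha(K)=0)$. For $f,g$ of the same kind,
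\begin{align*}
\Cov[f(S),g(S^K)]&=\sum_\alpha\langle\hat f(\alpha),\hat g(\alpha)\rangle\,w_K(\alpha),\\
\Cov[f(S),g(S_t)]&=\sum_\alpha\langle\hat f(\alpha),\hat g(\alpha)\rangle\,e^{-t|\alpha|}.
\end{align*}
In particular $\rho_K(f)=\sum_k\nu_k\,\E_kw_K$.
\end{itemize}
\begin{proof}
The polynomial $F_k(UzV)$ equals $F_k(z)$ or $UF_k(z)U^T$. Conjugation of the values by $U$ is an isometry that commutes with $A$, which proves a).

Changing the sign of a column shows that white degrees are even, and for scalar $f$ the same applies to rows. For a matrix statistic, sign changes of rows show that the entry $(a,b)$ of $\hat f(\alpha)$ vanishes unless the set of odd rows is $\{a\}\triangle\{b\}$. This proves b).

Taking permutation matrices for $U,V$ shows that $\langle\hat f(\alpha),\hat g(\alpha)\rangle$ is invariant under relabeling. Since $\E[h_\alpha(X)h_\beta(X^K)]=\mathbf 1\{\alpha=\beta,\ \alpha(K)=0\}$, averaging over relabelings gives the first formula in c). The second is Mehler's formula.
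\end{proof}

\section{Degrees of the random graph}\label{SecDegrees}
In this section $\nu_k>0$ and $P=F_k/\sqrt{\nu_k}$.

\subsection{Lemma (Degrees are close to two)}\label{LemDeg}
For every statistic,
\[
\E_k\sum_{u\text{ black}}d_u(d_u-2)\le\frac{3k^2}p,\quad
\E_k\sum_{u\text{ white}}d_u(d_u-2)\le\frac{3k^2}n,\quad
\E_k\sum_e\alpha_e(\alpha_e-2)\le\frac{9k^2}{pn}.
\]
\begin{proof}
For rows $a,b$ let $T_{ab}=\sum_jz_{aj}\partial_{bj}$. By \eqref{EqCCR}, Cauchy--Schwarz and \eqref{EqNumber},
\begin{equation}\label{EqCasimir}
\sum_{a,b}\|T_{ab}P\|^2=pk+\sum_{a,b,j,j'}\langle\partial_{aj'}\partial_{bj}P,\partial_{aj}\partial_{bj'}P\rangle\le pk+k(k-1).
\end{equation}
This is the usual bound for the Casimir operator of $\mathfrak{gl}_p$. The operator $T_{aa}$ multiplies $z^\alpha$ by $d_a$. For $a\ne b$, rotating rows $a$ and $b$ by $45$ degrees turns $T_{aa}-T_{bb}$ into $\pm(T_{ab}+T_{ba})$. Lemma \ref{LemSym}a) gives
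\[
\E_k(d_a-d_b)^2=\|(T_{ab}+T_{ba})P\|^2\le2\|T_{ab}P\|^2+2\|T_{ba}P\|^2.
\]
Put $B=\E_k\sum_ad_a^2$ and sum over ordered pairs $a\neq b$. This yields $2pB-2k^2\le4\big(pk+k(k-1)-B\big)$, that is,
\[
(p+2)(B-2k)\le3k(k-2).
\]
The first claim follows, and the second is symmetric.

For the third claim fix a row $i$ and repeat the argument with rotations of columns and the operators $z_{ij}\partial_{ij'}$. In place of \eqref{EqCasimir} we have $\sum_{j,j'}\|z_{ij}\partial_{ij'}P\|^2=\E_k[nd_i+d_i(d_i-1)]$, and we obtain
\[
(n+2)\,\E_k\sum_j\alpha_{ij}(\alpha_{ij}-2)\le3\,\E_k[d_i(d_i-2)].
\]
Now sum over $i$.
\end{proof}

\subsection{Lemma (Multiple edges)}\label{LemDouble}
If $f$ is scale-invariant and $k\ge2$, then
\[
\nu_k\,\E_k\sum_e\alpha_e(\alpha_e-1)\le\frac{k^2}{pn}\,\nu_{k-2}+\Big(\frac{6k}p+\frac{8k^2}{pn}\Big)\nu_k.
\]
\begin{proof}
Let $Q_{ab}=\sum_j\partial_{aj}\partial_{bj}$ and let $\Delta=\sum_aQ_{aa}$ be the Laplacian. A rotation of two columns turns $\partial_{aj}^2-\partial_{aj'}^2$ into $\pm2\partial_{aj}\partial_{aj'}$. A rotation of two rows turns $Q_{aa}-Q_{bb}$ into $\pm2Q_{ab}$. Apply Lemma \ref{LemSym}a) and sum the squared norms over $j\ne j'$ and over $a\ne b$ respectively:
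\begin{align*}
n\sum_j\|\partial_{aj}^2P\|^2&\le\|Q_{aa}P\|^2+2\,\E_kd_a^2,\\
p\sum_a\|Q_{aa}P\|^2&\le\|\Delta P\|^2+2\sum_{a,b}\|Q_{ab}P\|^2.
\end{align*}
With $T'_{jj'}=\sum_az_{aj}\partial_{aj'}$, identity \eqref{EqCCR} and the column version of \eqref{EqCasimir} give
\[
k+\sum_{a,b}\|Q_{ab}P\|^2=\sum_{j,j'}\langle T'_{jj'}P,T'_{j'j}P\rangle\le nk+k^2.
\]
Since $\E_k\sum_ad_a^2\le2k+3k^2/p$, we arrive at
\[
\E_k\sum_e\alpha_e(\alpha_e-1)=\sum_e\|\partial_e^2P\|^2\le\frac{\|\Delta P\|^2}{pn}+\frac{6k}p+\frac{8k^2}{pn}.
\]
Scale invariance gives $\E f(\sqrt sX+z)=F(z/\sqrt s)$. The left side solves the heat equation, so differentiating at $s=1$ shows $\Delta F=-z\cdot\nabla F$. Hence $\Delta F_k=-(k-2)F_{k-2}$ and $\nu_k\|\Delta P\|^2\le k^2\nu_{k-2}$.
\end{proof}

\subsection{Lemma (Edges inside a pattern)}\label{LemHit}
For every statistic and every pattern, with $x:=\eps k$,
\[
\frac{\min(1,x)}{13}\le1-\E_kw_K\le\min(1,x),\qquad \E_kw_K\le\frac4x+15\delta.
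\]
\begin{proof}
Let $N=\alpha(K)$ and $\mu=k/(pn)$. Invariance under relabeling gives $\E_kN=x$. Together with Lemma \ref{LemDeg} it also gives
\[
\E_k[\alpha_e\alpha_{e'}]\le
\begin{cases}
2\mu+9\mu^2&\text{if }e=e',\\
\frac{k+3k^2/p}{pn(n-1)}\le\frac{\mu}{n-1}+6\mu^2&\text{if $e\ne e'$ share a row},\\
\frac{k+3k^2/n}{pn(p-1)}\le\frac{\mu}{p-1}+6\mu^2&\text{if $e\ne e'$ share a column},\\
\frac{k^2}{p(p-1)n(n-1)}\le(1+\frac6p)\mu^2&\text{otherwise}.
\end{cases}
\]
Sum over $e,e'\in K$. The terms linear in $\mu$ contribute at most $4x$. At most $\delta|K|^2$ pairs belong to the first three cases, and $1/p\le\delta$. Therefore
\begin{equation}\label{EqSecond}
\E_kN^2\le4x+9x^2,\qquad\E_k(N-x)^2\le4x+15\delta x^2.
\end{equation}
The claims follow from $x^2/\E_kN^2\le\P_k(N\ge1)\le x$ and Chebyshev's inequality.
\end{proof}

\section{Computing weights}\label{SecWeights}

\subsection{Proposition (Poisson approximation of the weight)}\label{PropPoisson}
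Let $\alpha$ have $k$ edges and degree parities as in Lemma \ref{LemSym}b). Put $x=\eps k$ and $\Theta=\eps x+\eps_\bullet D_\bullet+\eps_\circ D_\circ$. Then
\[
\big|w_K(\alpha)-e^{-\tau k_1-\eps k_2}\big|\le C\big(\Theta+\eps+\delta x+\delta x^2\big).
\]
\begin{proof}
Let $\pi$ be a uniform relabeling and let $I_e$ indicate that $\pi$ sends the cell $e$ into $K$. Then $\E I_e=\eps$. For vertex-disjoint cells, $\E I_eI_{e'}\le4\eps^2$. For distinct cells in a common row, respectively column,
\begin{equation}\label{EqPair}
\E I_eI_{e'}=\eps_\bullet-\frac{\eps-\eps_\bullet}{n-1},\qquad\text{respectively}\qquad\E I_eI_{e'}=\eps_\circ-\frac{\eps-\eps_\circ}{p-1}.
\end{equation}

\medskip\noindent\emph{1) Ends of runs.}
The cells of odd multiplicity form a simple graph with the same degree parities as $\alpha$. Split its edges into cycles and at most one path, which joins the two odd vertices. Orient these, and let $e^+$ be the successor of $e$. The last cell of the path and the cells of even multiplicity have no successor.

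For each cell $e$ with $\alpha_e>0$ put
\[
J_e=I_e(1-I_{e^+})\ \text{ if $e$ has a successor},\qquad J_e=I_e\ \text{ otherwise}.
\]
All sums below run over these cells. Let $V_e$ be the set of the two or three vertices involved in $J_e$, and let $Z=\sum_eJ_e$.

If no edge is sent into $K$, then $Z=0$. If $Z=0$ although some edge is sent into $K$, then a whole cycle is. There are at most $k/4$ cycles, and each contains two vertex-disjoint cells. Hence
\begin{equation}\label{EqVoid}
0\le\P(Z=0)-w_K(\alpha)\le\eps x.
\end{equation}
Along a cycle or the path, the common vertex of $e$ and $e^+$ alternates in color. By \eqref{EqPair},
\begin{equation}\label{EqMean}
\lambda:=\E Z=\tau k_1+\eps k_2+\cO(\eps+x/p).
\end{equation}

\medskip\noindent\emph{2) Overlapping pairs.}
Write $e\sim e'$ if $V_e\cap V_{e'}\ne\emptyset$, which includes $e=e'$. A vertex $u$ lies in at most $2d_u$ of the sets $V_e$. Since $\eps^2\le\eps_\bullet,\eps_\circ$,
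\begin{equation}\label{EqOverlap}
\eps^2\,\#\{(e,e'):e\sim e'\}\le4\eps^2(4k+D_\bullet+D_\circ)\le16\,\Theta.
\end{equation}
Suppose two distinct cells share a vertex $u$. If $d_u=2$, one is the successor of the other, and $J_eJ_{e'}=0$. If $d_u\ge3$, there are at most $2d_u(d_u-2)$ such ordered pairs at $u$. By \eqref{EqPair}, each has $\E J_eJ_{e'}\le\eps_\bullet$ or $\eps_\circ$, according to the color of $u$. Every other pair of distinct cells contributes at most $4\eps^2$. Thus
\begin{equation}\label{EqSums}
\sum_{e\ne e',\,e\sim e'}\E J_eJ_{e'}\le C\Theta,\qquad\sum_{e\ne e'}\E J_eJ_{e'}\le C\Theta+4x^2.
\end{equation}

\medskip\noindent\emph{3) A coupling.}
Fix $e$ with $\E J_e>0$. Let $y_0$ be the restriction of $\pi$ to $V_e$. Independently of $\pi$, sample $y$ from the law of this restriction given $J_e=1$. Choose a relabeling $\sigma$, depending only on $(y_0,y)$, that satisfies $\sigma\circ y_0=y$ and fixes every vertex outside $y_0(V_e)\cup y(V_e)$. Put $\pi'=\sigma\circ\pi$.

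Given $(y_0,y)$, the relabeling $\pi'$ is uniform among the extensions of $y$. So $\pi'$ has the law of $\pi$ given $J_e=1$, and it is independent of $y_0$. The two relabelings agree outside the set
\[
V_e\cup\pi^{-1}(y(V_e))=V_e\cup\pi'^{-1}(y_0(V_e)).
\]
Hence $Z(\pi')-1\ne Z(\pi)$ requires one of the following events:
\begin{itemize}\itemsep0pt
\item[(i)] $J_{e'}(\pi)=1$ for some $e'\sim e$;
\item[(ii)] $J_{e'}(\pi)=1$ and $\pi(V_{e'})$ meets $y(V_e)$, for some $e'$;
\item[(iii)] $J_{e'}(\pi')=1$ for some $e'\sim e$ with $e'\ne e$;
\item[(iv)] $J_{e'}(\pi')=1$ and $\pi'(V_{e'})$ meets $y_0(V_e)$, for some $e'\ne e$.
\end{itemize}
We multiply their probabilities by $\E J_e$ and sum over $e$. Events (i) and (iii) contribute $\cO(\Theta)$ by \eqref{EqOverlap} and \eqref{EqSums}. In (iv), the two sets meet with probability at most $9/p$ given $\pi'$, so the contribution is $\cO(\Theta+x^2/p)$.

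For (ii), put $\omega_u=r_u/|K|+2/p$ for black $u$ and $\omega_u=c_u/|K|+2/n$ for white $u$. Distinguishing the endpoints of $e'$ from the possible third vertex of $V_{e'}$ gives
\[
\P\big(J_{e'}=1,\ u\in\pi(V_{e'})\big)\le\eps\,\omega_u.
\]
The same bound holds for $\E J_e\cdot\P(u\in y(V_e))$. As $y$ and $\pi$ are independent, (ii) contributes at most $k^2\eps^2\sum_u\omega_u^2\le10\,\delta x^2$. Altogether,
\[
\eta:=\sum_e\E J_e\cdot\P\big(Z(\pi')-1\ne Z(\pi)\big)\le C(\Theta+\delta x^2).
\]

\medskip\noindent\emph{4) Conclusion.}
The function $\varphi(s)=\E s^Z$ has derivative $\sum_e\E J_e\cdot\E s^{Z(\pi')-1}$, so $|\varphi'-\lambda\varphi|\le\eta$ on $[0,1]$. Integrating the derivative of $e^{-\lambda s}\varphi(s)$ gives $|\P(Z=0)-e^{-\lambda}|\le\eta$. Combine this with \eqref{EqVoid} and \eqref{EqMean}.
\end{proof}

\subsection{Corollary (Weight of the random graph)}\label{CorWeight}
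For every statistic and every pattern, with $x=\eps k$,
\[
\E_k\big|w_K(\alpha)-e^{-\tau k_1-\eps k_2}\big|\le C(1+x^2)(\eps+\delta).
\]
\begin{proof}
At most two vertices have degree one, and they are black. Lemma \ref{LemDeg} therefore gives $\E_kD_\bullet\le3k^2/p+2$ and $\E_kD_\circ\le3k^2/n$. By definition $k^2(\eps_\bullet/p+\eps_\circ/n)=\delta x^2$. Hence $\E_k\Theta\le\eps x+3\delta x^2+2\eps$.
\end{proof}

\section{Proving Theorem \ref{ThmRows}}\label{SecThm1}

\subsection{Proposition (Bounds for a fixed number of edges)}\label{PropSandwich}
Let $f$ be scalar, $|K|=mn$, $x=\eps k$ and $R=C(1+x^2)m^{-1/2}$. Then
\[
(1-\eps)^k-R\le\E_kw_K\le(1-\eps)^{k/2}+R,\qquad\big|\E_kw_L-(1-\eps)^{k/2}\big|\le R.
\]
\begin{proof}
Here $\eps=m/p$ and $\delta\le2/m$. All degrees are even, so $k$ is even and $\E_kD_\bullet,\E_kD_\circ\le3k^2/p$.

\medskip\noindent\emph{1) Suppose $\eps\le m^{-1/2}$.}
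By Corollary \ref{CorWeight} we may replace $w_K$ by $e^{-\vartheta}$, where $\vartheta=\tau k_1+\eps k_2$. Cells with $\alpha_e\ge3$ lie in rows of degree at least three, so they carry at most $D_\bullet$ edges. Thus $k-D_\bullet\le k_1+2k_2\le k$, and Lemma \ref{LemPar} gives
\[
\tfrac12(x-\eps x-\eps D_\bullet)\le\vartheta\le x.
\]
For the pattern $L$ we have $\tau\le\eps/2$, so in addition $\vartheta\le x/2$. Moreover $\eps\,\E_kD_\bullet\le3x^2/m$. This proves the claims with $e^{-x}$ and $e^{-x/2}$ in place of $(1-\eps)^k$ and $(1-\eps)^{k/2}$, and these replacements cost at most $\eps x$.

\medskip\noindent\emph{2) Suppose $\eps>m^{-1/2}$.}
Now $k^2/p=x^2/(\eps m)\le x^2m^{-1/2}$. Outside an event of probability at most $6k^2/p$ we have $D_\bullet=D_\circ=0$, so $\alpha$ is a vertex-disjoint union of rings. Giving its $k$ non-isolated vertices independent uniform labels, instead of distinct ones, changes the weight by at most $k^2/p$.

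With independent labels the rings behave independently. A ring of length $2t$ avoids $K$ with probability $\tr(MM^T)^t=\sum_i\sigma_i^{2t}$, where $\sigma_1\ge\sigma_2\ge\dots$ are the singular values of the matrix $M=(1-\mathbf 1_K)/\sqrt{pn}$. We have $\sum_i\sigma_i^2=1-\eps$, and constant test vectors show $\sigma_1\ge1-\eps$. Hence
\[
(1-\eps)^{2t}\le\tr(MM^T)^t\le(1-\eps)^t.
\]
For $L$ the rank of $M$ is at most one, so the upper bound is an equality. Multiply over the rings.
\end{proof}

\subsection{Proof of Theorem \ref{ThmRows}}
\begin{proof}
For $\eps k\le m^{1/6}$ the error in Proposition \ref{PropSandwich} is $\cO(m^{-1/6})$. For larger $k$, each of $\E_kw_K$, $\E_kw_L$ and $(1-\eps)^{k/2}$ is $\cO(m^{-1/6})$, the first two by Lemma \ref{LemHit}. Put $a=\sum_k\nu_k(1-\eps)^{k/2}$. Lemma \ref{LemSym}c) gives $\rho_L(f)=a+\cO(m^{-1/6})$ and
\[
\sum_k\nu_k(1-\eps)^k-Cm^{-1/6}\le\rho_K(f)\le a+Cm^{-1/6}.
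\]
The sum on the left is at least $a^2$ by Jensen's inequality.
\end{proof}

\subsection{Remark (Sharpness)}
Every homogeneous polynomial of positive degree with $F(UzV)=F(z)$ is, up to normalization, the transform of a scalar statistic.

For $F=\tr(zz^T)^2$ the random graph is a ring of length four with probability $1-\cO(1/p)$. If $p\to\infty$ and $m/p\to\eps_0\in(0,1)$, then $\rho_L\to(1-\eps_0)^2$, while the average of $\rho_K$ over all patterns of size $mn$ tends to $(1-\eps_0)^4$. So the square in Theorem \ref{ThmRows} is optimal.

The error term cannot be dropped. Take $p=n$, $m=1$ and $F=(\det z)^2$. Every row has degree two, so $\rho_L=0$. For the diagonal pattern, Corollary \ref{CorWeight} gives $\rho_K\ge e^{-2}-\cO(1/n)$.

\section{Proving Theorems \ref{ThmTime} and \ref{ThmSize}}\label{SecThm23}

\subsection{Proof of Theorem \ref{ThmTime}}\label{ProofThm2}
\begin{proof}
We may assume $\gamma:=\eps+\delta\le1/2$. Put $x_0=\gamma^{-1/3}$. By Lemma \ref{LemSym}c) and $2|\langle\hat f,\hat g\rangle|\le|\hat f|^2+|\hat g|^2$, it suffices to show for a single scale-invariant statistic that
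\begin{equation}\label{EqGoal}
\sum_k\nu_k\,\E_k\big|w_K(\alpha)-e^{-\tau k}\big|\le C\gamma^{1/3}.
\end{equation}
If $\eps k>x_0$, then $\E_kw_K\le4/x_0+15\delta$ by Lemma \ref{LemHit}, and $e^{-\tau k}\le e^{-x_0/4}$ by Lemma \ref{LemPar}. These $k$ contribute $\cO(\gamma^{1/3})$.

If $\eps k\le x_0$, Corollary \ref{CorWeight} replaces $w_K$ by $e^{-\tau k_1-\eps k_2}$ at a cost of $\cO(x_0^2\gamma)=\cO(\gamma^{1/3})$. Both $\tau(k-k_1)$ and $\eps k_2$ lie between $0$ and $\eps(k-k_1)$, so
\[
\big|e^{-\tau k_1-\eps k_2}-e^{-\tau k}\big|\le\eps(k-k_1)\le\eps\sum_e\alpha_e(\alpha_e-1).
\]
By Lemma \ref{LemDouble}, the total contribution of this difference to \eqref{EqGoal} is at most
\[
\frac{9x_0^2}{|K|}+\frac{6x_0}p\le15\,x_0^2\,\delta\le15\,\gamma^{1/3}.\qedhere
\]
\end{proof}

\subsection{Remark (Scale invariance is needed)}
The statistic with $F=(\tr zz^T)^j$ is a function of $\tr S$, so $\rho_K$ depends on $|K|$ alone. Its correlation under the flow is $e^{-2j\tau}$. For small $\eps$ and $j=\lceil1/\eps\rceil$, this is close to $e^{-1}$ for rows and close to $e^{-2}$ for an evenly spread pattern of the same size.

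\subsection{Proof of Theorem \ref{ThmSize}}\label{ProofThm3}
\begin{proof}
We have $\frac12\E|f(S)-f(S^K)|^2=\sum_k\nu_k(1-\E_kw_K)$. By Lemma \ref{LemHit}, this lies between $\frac1{13}\sum_k\nu_k\min(1,\eps k)$ and $\sum_k\nu_k\min(1,\eps k)$. The last sum increases with $\eps$, which proves \eqref{EqSize1}.

Let $q=|K|/|K'|$ and $x=\eps k$, where $\eps$ belongs to $K$. If $x\le q^{1/9}$, then $\E_kw_K\ge1-q^{1/9}$. Otherwise Lemma \ref{LemDecay} gives $\E_kw_{K'}\le C(x/q)^{-1/8}\le Cq^{1/9}$. In both cases $\E_kw_{K'}\le\E_kw_K+Cq^{1/9}$. Summing against $\nu_k$ proves \eqref{EqSize2}.
\end{proof}

\appendix
\section{Non-Gaussian entries}\label{SecEdge}
For a sample covariance matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, let $v_1,v_2,\dots$ be orthonormal eigenvectors, and put
\[
s_+=1+\sqrt{p/n},\qquad\xi_a=n^{2/3}\big(\sqrt{\lambda_a}-s_+\big).
\]

\begin{theorem}[Effective time at the edge]\label{ThmEdge}
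Let $Y$ be a $(p\times n)$ matrix of iid entries from a fixed real law with mean zero, variance one and all moments finite. Let $W=\frac1nYY^T$, and let $W^K$ arise by re-sampling the entries of $Y$ in $K$. Suppose that $n\to\infty$, that $p/n$ converges in $(0,1]$, and that the patterns satisfy $\eps+\delta\to0$. Then, with the Gaussian pair $(S,S_\tau)$ and any fixed $s,s'\in\R$,
\begin{align*}
\P\big(\xi_1(W)\le s,\ \xi_1(W^K)\le s'\big)-\P\big(\xi_1(S)\le s,\ \xi_1(S_\tau)\le s'\big)&\to0,\\
\E\langle v_1(W),v_1(W^K)\rangle^2-\E\langle v_1(S),v_1(S_\tau)\rangle^2&\to0.
\end{align*}
\end{theorem}

Every sequence of patterns with $|K|\asymp n^{5/3}$ satisfies the hypothesis. Then $\tau\asymp n^{-1/3}$, which is the time scale on which the edge of the Gaussian flow converges to the Airy$_\beta$ line ensemble with $\beta=1$ \cite[Theorem 1.16]{HZ}. In this window, $m$ full rows have asymptotically the same effect as $mn/2$ evenly spread entries.

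The proof is a Green function comparison in the manner of Erd\H{o}s, Yau and Yin \cite{EYY}, with the interpolation of Knowles and Yin \cite{KY}. Write $A\prec b$ if $\P(|A|>n^cb)\le n^{-D}$ for all $c,D>0$ and large $n$, uniformly in the parameters. Let
\[
H=\frac1{\sqrt n}\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\qquad G(z)=(H-z)^{-1}.
\]
We use two results from \cite[Section 3.3]{KY}. They hold for independent standardized entries with uniformly bounded moments of each order.
\begin{itemize}
\item[(L)] Fix a small $\kappa>0$. Let $z=s_++n^{-2/3}\zeta$ with $\zeta$ bounded and $|\im\zeta|\ge n^{-\kappa}$. There are bounded deterministic $m_1(z),m_2(z)$ with imaginary parts $\cO(n^{-1/3})$ such that, for deterministic unit vectors $u,u'$,
\[
\big\langle u,\big(G(z)-\operatorname{diag}(m_1I_p,m_2I_n)\big)u'\big\rangle\prec n^{-1/3+\kappa}.
\]
\item[(E)] The pair $(\xi_1,\xi_2)$ converges in law to a positive multiple of the top two points of the GOE edge process. These points have continuous laws and are almost surely distinct.
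\end{itemize}
To obtain (L), evaluate the block resolvent of \cite{KY} at $z^2$ and multiply its diagonal blocks by $z^{-1}$ and $z$. By Lipschitz continuity, (L) holds simultaneously in $z$.

\subsection{Lemma (Derivatives at the edge)}\label{LemEdge}
For $\phi\in C_c^\infty(\R)$ let $A_\phi=\phi(n^{2/3}(H-s_+))$. Let $\|\cdot\|_1$ be the trace norm, and in this appendix let $\partial_e=\partial/\partial Y_e$. Then
\[
\|A_\phi\|_1\prec1,\qquad\|\partial_e^lA_\phi\|_1\prec n^{-l/2-1/3}\quad(1\le l\le4),\qquad\Big\|\sum_e\partial_e^3A_\phi\Big\|_1\prec n^{-1/6}.
\]
The first two bounds hold simultaneously for all replacements of $Y_e$ by a number of modulus at most $n^{1/10}$. All three quantities are deterministically bounded by a power of $n$.
\begin{proof}
We have $\|A_\phi\|_1\le Cn^{-2/3}\im\tr G(s_++in^{-2/3})\prec1$ by (L). Next, the Helffer--Sj\"ostrand formula gives
\[
A_\phi=\frac{n^{-2/3}}{\pi}\int\bar\partial\tilde\phi(\zeta)\,G(s_++n^{-2/3}\zeta)\,d^2\zeta,
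\]
where $\tilde\phi$ has compact support and $|\bar\partial\tilde\phi|\le C_D|\im\zeta|^D$ for every $D$. With $\|G\|\le|\im z|^{-1}$ this gives the deterministic bounds. It also shows that the region $|\im\zeta|<n^{-\kappa}$ contributes less than any negative power of $n$ to each derivative. Elsewhere we use (L). Since $\kappa$ is arbitrary, we suppress factors $n^{\cO(\kappa)}$.

For a deterministic real unit vector $u$ we have $\|Gu\|^2=\im\langle u,Gu\rangle/\im z\prec n^{1/3}$. Let $B_e=\sqrt n\,\partial_eH$, which has two entries equal to one and is otherwise zero. Then
\[
\partial_e^lG=(-1)^l\,l!\,n^{-l/2}\,G(B_eG)^l.
\]
The matrix $G(B_eG)^l$ is a sum of $2^l$ terms $Gu(Gu')^T$ with coordinate vectors $u,u'$ and coefficients $\prec1$. Its trace norm is $\prec n^{1/3}$, which proves the second bound.

This argument uses (L) only on the $(2\times2)$ block of $G$ belonging to $e$. By the resolvent identity, replacing $Y_e$ changes that block by $\prec n^{-2/5}$, so the bound persists. Integrating the case $l=1$ shows that the bound on $\|A_\phi\|_1$ persists too.

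Finally, $B_eGB_eGB_e=m_1m_2B_e+R_e$, where $R_e$ is supported on the same block and has entries $\prec n^{-1/3}$. Thus $\sum_e\|GR_eG\|_1\prec n^2$. Also $\sum_eB_e=\sqrt{pn}\,(uu'^T+u'u^T)$ for two deterministic unit vectors, so $\|\sum_eGB_eG\|_1\prec n^{4/3}$. Multiplying by $n^{-3/2-2/3}$ gives the third bound.
\end{proof}

\subsection{Proof of Theorem \ref{ThmEdge}}
\begin{proof}
\emph{1) Comparison of smooth observables.}
Let a tilde mark objects built from $Y^K$, and let $\Pi$ project onto the first $p$ coordinates. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $\phi_1,\phi_2,\psi_1,\psi_2\in C_c^\infty(\R)$ consider
\begin{equation}\label{EqObs}
\Phi=\chi(\tr A_{\psi_1})\,\chi(\tr\tilde A_{\psi_2})\,b(A_{\phi_1},\tilde A_{\phi_2}),
\end{equation}
where $b(A,A')$ is $\tr A\,\tr A'$ or $\tr(\Pi A\Pi A')$. In both cases $|b(A,A')|\le\|A\|_1\|A'\|_1$.

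The pairs $(Y_e,Y^K_e)$ are independent and have the same first and second moments as the pairs $(X_e,X_e^K)$. Under $\E_\theta$, let each pair independently have the former law with probability $\theta$ and the latter law otherwise. Lemma \ref{LemEdge} applies to both matrices, uniformly in $\theta$.

The derivative $\frac d{d\theta}\E_\theta\Phi$ is the sum over $e$ of the change in the mean when the law of the pair at $e$ is switched. Expand to third order around the value $(0,0)$ of this pair. The terms of order at most two cancel. In the third-order term, move the point of evaluation back to the actual pair. Both errors are controlled by fourth derivatives, so by Lemma \ref{LemEdge} they total at most $n^2\cdot n^{-2-1/3+o(1)}$. Exceptional events, including entries larger than $n^{1/10}$, are negligible by the deterministic bounds and the moment assumption.

Expand the third derivatives by the product and chain rules. Terms in which at least two matrix factors are differentiated total at most $n^2\cdot n^{-3/2-2/3+o(1)}$. In the remaining terms all three derivatives fall on a single matrix. Their coefficient is $\E Y_{11}^3/6$, whether or not $e\in K$. We may therefore sum over $e$ first and use the last bound of Lemma \ref{LemEdge}. Altogether,
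\[
|\E_1\Phi-\E_0\Phi|\le n^{-1/6+o(1)}.
\]

\medskip\noindent\emph{2) Isolating the top eigenvalue.}
Fix $h>0$ and a positive multiple $T$ of $h$. For $t\in h\mathbb Z\cap[-T,T]$ choose smooth $\phi_t\ge0$, supported in $[t-h,t+h]$, whose sum is at most one and equals one on $[-T,T]$. Choose smooth $\psi_t$ with values in $[0,1]$, equal to one on $[t-h,T+h]$ and supported in $[t-2h,T+2h]$. Consider
\[
\sum_{t\le s}\chi(\tr A_{\psi_t})\tr A_{\phi_t}\qquad\text{and}\qquad\sum_t\chi(\tr A_{\psi_t})\,2\Pi A_{\phi_t}\Pi.
\]
For large $n$ we have $\tr A_\phi=\sum_a\phi(\xi_a)$ and $2\Pi A_\phi\Pi=\sum_a\phi(\xi_a)v_av_a^T$. A summand vanishes unless $[t-h,T+h]$ contains exactly one $\xi_a$. So only the largest $\xi_a\le T+h$ can contribute, and both sums have norm at most one.

On the event
\[
|\xi_1|\le T,\qquad\xi_1-\xi_2>3h,\qquad|\xi_1-s|>h,
\]
the two sums equal $\mathbf 1\{\xi_1\le s\}$ and $v_1v_1^T$. By (E), this event has limiting probability arbitrarily close to one for large $T$ and small $h$. Products of these sums with their re-sampled versions are finite linear combinations of observables \eqref{EqObs}. By step 1, the two quantities in the theorem change by $o(1)$ when $(W,W^K)$ is replaced by $(S,S^K)$.

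\medskip\noindent\emph{3) The Gaussian pair.}
The matrix statistic $v_1v_1^T$ is scale-invariant, so Theorem \ref{ThmTime} gives the second claim. For the first, $\tr S/p=1+\cO_{\P}(1/n)$ implies $\xi_1(pS/\tr S)-\xi_1(S)\to0$ in probability. By (E) we may use the scale-invariant indicators $\mathbf 1\{\xi_1(pS/\tr S)\le s\}$, and Theorem \ref{ThmTime} applies again.
\end{proof}

\section{A technical lemma on large graphs}\label{SecTech}
The last bound in Lemma \ref{LemHit} says nothing when $K$ is concentrated on a few rows or columns. Rotations through all angles cover this case.

\subsection{Lemma (Large graphs meet every pattern)}\label{LemDecay}
For every statistic and every pattern, $\E_kw_K\le Cx^{-1/8}$, where $x=\eps k$.
\begin{proof}
\emph{1) Involutions.}
Let $\iota$ be an involution of the rows, or of the columns, and let $A$ be a set of cells. We claim that
\begin{equation}\label{EqInv}
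\P_k\big(\alpha(A)\le a,\ \alpha(\iota A)\ge b\big)\le C\sqrt{a/b}\qquad\text{for }1\le a\le b/2.
\end{equation}
Put $A_1=A\setminus\iota A$ and $A_2=\iota A_1$. The event implies $\alpha(A_1)\le a$ and $\alpha(A_1\cup A_2)\ge b/2$.

Let $s=1/(2a)$. On polynomials of degree $T$ in the variables of $A_1\cup A_2$, consider the operator that multiplies $z^\alpha$ by $(1-s)^{\alpha(A_1)}$. It is the restriction of $B^{\otimes T}$ to symmetric tensors, times the identity in the other variables. Here $B$ is diagonal, with entries $1-s$ on $A_1$ and $1$ on $A_2$.

Rotate every pair of lines exchanged by $\iota$ through the same angle $\theta$. This preserves $T$ and rotates each plane $\{e,\iota e\}$, $e\in A_1$, through $\pm\theta$. In an eigenbasis of these rotations, the rotated matrix $B_\theta$ consists of blocks
\[
\begin{pmatrix}1-s/2&-\frac s2e^{2i\theta}\\-\frac s2e^{-2i\theta}&1-s/2\end{pmatrix}.
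\]
Averaging $B_\theta^{\otimes T}$ over $\theta$ keeps only the entries with equally many factors $e^{2i\theta}$ and $e^{-2i\theta}$. Each absolute row sum of the average is therefore the probability that independent variables $\operatorname{Bin}(l,s/2)$ and $\operatorname{Bin}(T-l,s/2)$ coincide, for some $l$. One of them has at least $T/2$ trials, so this probability is at most $C(sT)^{-1/2}$. The average is Hermitian, so its norm obeys the same bound. Lemma \ref{LemSym}a) now gives
\[
\E_k\big[(1-s)^{\alpha(A_1)}\,\mathbf 1\{\alpha(A_1\cup A_2)\ge b/2\}\big]\le C(sb)^{-1/2}.
\]
Since $(1-s)^a\ge1/2$, this proves \eqref{EqInv}.

\medskip\noindent\emph{2) Moving the pattern.}
We may assume $x\ge16$. Let $\iota(i)=i_0-i\bmod p$ and $\iota'(j)=j_0-j\bmod n$, where $i_0,j_0$ are independent, uniform and independent of $\alpha$. Put $N=\alpha(K)$, $N'=\alpha(\iota K)$ and $N''=\alpha(\iota'\iota K)$. Distinguishing whether $N'\ge\sqrt x$ and applying \eqref{EqInv} twice gives
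\[
\P(N=0,\ N''\ge x/2)\le Cx^{-1/4}.
\]
The image of each cell under $\iota'\iota$ is uniform, so $\E[N''\mid\alpha]=x$. Also $N''$ has the same law as $N$. By Cauchy--Schwarz and \eqref{EqSecond},
\[
x\,\P(N=0)=\E[N''\mathbf 1_{N=0}]\le\frac x2\,\P(N=0)+\sqrt{13}\,x\cdot Cx^{-1/8}.\qedhere
\]
\end{proof}

\section*{List of symbols}
\begin{tabular}{ll}
$S,\ S^K,\ S_t$ & sample covariance matrix, after re-sampling, after the flow (Section \ref{SecIntro})\\
$\rho_K(f)$ & correlation of $f(S)$ and $f(S^K)$ (Section \ref{SecIntro})\\
$\eps,\ \eps_\bullet,\ \eps_\circ$ & density of $K$, mean square row and column densities (Section \ref{SecIntro})\\
$\delta,\ \tau$ & concentration of $K$ on lines, effective time (Section \ref{SecIntro})\\
$k_1,\ k_2$ & numbers of cells of odd and of positive even multiplicity (\ref{DefGraph})\\
$D_\bullet,\ D_\circ$ & excess of the black and white degrees over two (\ref{DefGraph})\\
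$w_K(\alpha)$ & weight of a graph (\ref{DefGraph})\\
$\nu_k,\ \P_k,\ F_k$ & mass, random graph and transform of $f$ in degree $k$ (\ref{DefSample})
\end{tabular}

\end{document}
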